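# Smooth ECE Without Randomness: The Optimal Rate of Deterministic Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

A deterministic online forecaster can be forced to have constant Expected Calibration Error (ECE). The SmoothECE of Błasiok and Nakkiran removes this obstacle: standard deterministic methods reach SmoothECE $O(T^{-1/3})$ after $T$ rounds, the classical rate of randomized calibration. We show that this rate can be beaten polynomially with no randomness, and we characterize the optimum. The best SmoothECE that a deterministic forecaster can guarantee is
$$T^{-1/(2+\beta)+o(1)},$$
where $\beta\in(0.17,1)$ is a growth exponent of the sign-preservation game. At a fixed bandwidth, our upper and lower bounds match up to logarithmic factors. The main tool is a barrier on the cone of moment sequences. It lets the forecaster choose the sign of its local error, even against an opponent who sees every forecast in advance.

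## 1 Introduction

A forecaster is calibrated if the events to which it assigns probability $f$ occur about an $f$ fraction of the time. Foster and Vohra (1998) showed that this is achievable on every sequence of $T$ binary outcomes, with ECE $O(T^{-1/3})$. Their rate stood until Dagan et al. (2025) improved it by a polynomial factor. Both results need coin tosses that nature cannot see. If the forecast is known in advance, nature can make it rain exactly when the forecast is below $1/2$, and the ECE is then at least $1/2$ (Oakes, 1985).

Kakade and Foster (2008) showed that this impossibility disappears when forecasts are judged by continuous tests. The achievable rate then depends on how fine the tests are. The SmoothECE of Błasiok and Nakkiran (2024) settles that choice. It smooths the residuals with a Gaussian kernel whose bandwidth equals the reported error, so a forecaster who claims error $\varepsilon$ is examined at resolution $\varepsilon$. Up to a constant factor, it is also the deviation from the diagonal shown in their smooth reliability diagram. We can therefore ask a question with no free parameters: *how small a SmoothECE can a deterministic forecaster guarantee?*

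**The cube-root barrier.** The natural guess is $T^{-1/3}$. Deterministic methods control a quadratic potential, which gives error $O((\sigma T)^{-1/2})$ at bandwidth $\sigma$. This equals $\sigma$ at $\sigma\approx T^{-1/3}$. It is also the sampling noise of a forecaster who reports true probabilities spread evenly over $[0,1]$. The improvement of Dagan et al. uses the minimax theorem to let the forecaster know the mean of the next outcome, and then biases the forecast on purpose. That step is unavailable when the outcome is chosen in response to the forecast.

We show that the guess is wrong. The true rate is governed, from above and from below, by one parameter of a finite combinatorial game.

### 1.1 Overview of Method

Divide $[0,1]$ into $N\approx1/\sigma$ cells. By keeping the forecaster in a cell for $h$ rounds, nature can create an error of about $\sqrt h$ there. Doing this in every cell would give total error $\sqrt{NT}$. Our forecaster has two defenses.

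First, it *chooses the sign* of the error. It keeps the residuals in a cell indistinguishable, by low-degree polynomials, from a measure of the chosen sign and of mass about $\sqrt h$.

Second, it *refuses to leave* until the error has been repaid. It moves left out of a cell only after nature has cancelled the positive error there, and right only after nature has cancelled the negative error.

So nature picks locations, the forecaster picks signs, and a sign is erased when nature moves to the wrong side of it. These are the rules of the sign-preservation game.

### 1.2 Summary of Our Contributions

1. **Optimal rate.** The minimax SmoothECE of deterministic forecasting is $T^{-1/(2+\beta)+o(1)}$ (Theorem 2). In particular it is $O(T^{-1/3-c})$ for a constant $c>0$. To our knowledge, this is the first deterministic improvement of the cube-root rate.
2. **Fixed bandwidth.** We determine the minimax error at bandwidth $\sigma$, in terms of the game, up to logarithmic factors (Theorem 3).
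3. **Extension to fractional binning.** The same characterization holds for the tent-function tests of Kakade and Foster (Corollary 9).

**Organization.** Section 2 reviews earlier work. Section 3 states the results and gives the forecaster. Section 4 explains its design, Section 5 treats other kernels, and Section 6 concludes. The lemmas are proved in the appendix.

## 2 Related Works

**Randomized Calibration.** Qiao and Valiant (2021) introduced the sign-preservation game to prove lower bounds for the ECE. Dagan et al. (2025) introduced the variant with reuse that we use, bounded its value, and deduced ECE $O(T^{-1/3-c})$. Zhang (2026) gave an efficient forecaster with such a rate, and Dai and Fishelson (2026) gave an explicit exponent. Three recent preprints study the optimal exponent further (arXiv:2612.20611, 2612.26869, 2612.31356). These works concern the exact ECE, so their forecasters must randomize. Their upper bounds also hold for the SmoothECE, but only while the coins stay hidden.

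**Deterministic Calibration.** Forecasting at a zero of a continuous function goes back to Kakade and Foster (2008) and to Vovk, Takemura and Shafer (2005). Foster and Hart (2018, 2021) developed it further. Applied to the $L^2$ norm of the smoothed residual, it gives the $O(T^{-1/3})$ bound above. For the distance to calibration of Błasiok et al. (2023), the rate $O(T^{-1/2})$ is achievable (Qiao and Zheng, 2024), even deterministically (Arunachaleswaran et al., 2025). The two measures are only quadratically related, so this implies SmoothECE $O(T^{-1/4})$.

**Borrowed Techniques.** The inequality $\beta<1$ rests on the theorem of Dagan et al. Running one game per scale is also their idea. Our lower bound follows the epoch structure of Qiao and Valiant and of Dagan et al., with a new potential inside each epoch. The product construction in Lemma 1 is due to Qiao and Valiant. The log-determinant barrier for moment cones is standard in optimization (Nesterov, 2000); we have not seen it used to control the sign of a calibration error.

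## 3 Online Smooth ECE

### 3.1 Defining the problem

The horizon $T$ is known. In round $t$ the forecaster announces $f_t\in[0,1]$ as a function of $y_1,\dots,y_{t-1}$, and nature then picks $y_t\in\{0,1\}$. Write
$$r_t=y_t-f_t,\qquad \rho=\sum_{t\le T}r_t\,\delta_{f_t}.$$

Let $\pi:\mathbb R\to[0,1]$ be the even, $2$-periodic function that is the identity on $[0,1]$. The reflected Gaussian kernel $K_\sigma(\cdot,f)$ is the density of $\pi(f+\sigma Z)$, where $Z$ is standard normal. Following Błasiok and Nakkiran,
$$\mathsf{smECE}_\sigma=\frac1T\int_0^1\Big|\sum_t r_tK_\sigma(u,f_t)\Big|\,du,\qquad \mathsf{smECE}=\inf\{\sigma>0:\mathsf{smECE}_\sigma\le\sigma\}.$$
They prove that $\mathsf{smECE}_\sigma$ is non-increasing in $\sigma$. By $L^1$ duality,
$$T\cdot\mathsf{smECE}_\sigma=\sup_{|\varphi|\le1}\int \mathbb E\,\varphi(\pi(f+\sigma Z))\,d\rho(f).\tag{1}$$

Let $V(T)$ be the infimum over deterministic forecasters of the maximum of $\mathsf{smECE}$ over outcome sequences. Define $V_\sigma(T)$ in the same way from $\mathsf{smECE}_\sigma$. The symbol $\lesssim$ hides absolute constants.

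**Definition (Sign preservation with reuse).** A board has $n$ cells in a row, initially empty. In each of at most $s$ rounds, Pointer either ends the game or names an empty cell $i$. Every $-$ to the left of $i$ and every $+$ to the right of $i$ is removed. Labeler then places $+$ or $-$ in cell $i$. Pointer maximizes the final number of signs and Labeler minimizes it. The value of the game is $\mathrm{opt}(n,s)$.

We use one published result about this game.

**Fact (Dagan et al., 2025).** There is an $\varepsilon_0>0$ such that $\mathrm{opt}(n,n)=O(n^{1-\varepsilon_0})$.

Their formulation lets Labeler decline a removal, which does not change the value (Appendix A.1). The parameter that matters for us is
$$H(n)=\max_{s\ge1}\frac{\mathrm{opt}(n,s)^2}{s}.$$
Since $1\le\mathrm{opt}(n,s)\le\min(n,s)$, we have $1\le H(n)\le n$, and the maximum is attained at some $s\le n^2$.

**Lemma 1.** *The function $H$ is non-decreasing, and $H(an)\le a^2H(n)$ for integers $a\ge1$. The limit*
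$$\beta=\lim_{n\to\infty}\frac{\log H(n)}{\log n}$$
*exists and satisfies $0.171<\beta\le1-\varepsilon_0$.*

### 3.2 The optimal rate

**Theorem 2.** *As $T\to\infty$,*
$$V(T)=T^{-1/(2+\beta)+o(1)}.$$
*In particular, there is a $c>0$ such that $T^{-0.461}\le V(T)\le T^{-1/3-c}$ for all large $T$.*

We derive this from a sharper statement at fixed bandwidth.

**Theorem 3.** *For all large $T$ and all $T^{-1/2}\le\sigma\le T^{-1/4}$,*
$$\frac1{\log^{3/2}T}\sqrt{\frac{H(\lceil1/\sigma\rceil)}T}\;\lesssim\;V_\sigma(T)\;\lesssim\;\log^3T\,\sqrt{\frac{H(\lceil1/\sigma\rceil)}T}.$$

The classical bound has $1/\sigma$ in place of $H(\lceil 1/\sigma\rceil)$. Our lower bound also applies to randomized forecasters, provided nature sees each forecast before choosing the outcome.

*Proof of Theorem 2.* Fix $a\in(1/4,1/2)$ and let $\sigma=T^{-a}$. Theorem 3 and Lemma 1 give $V_\sigma(T)=T^{(a\beta-1)/2+o(1)}$.

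If $a<1/(2+\beta)$, then $V_\sigma(T)<\sigma$ for large $T$, so some forecaster guarantees $\mathsf{smECE}\le\sigma$. If $a>1/(2+\beta)$, then $V_\sigma(T)>\sigma$ for large $T$. By monotonicity in the bandwidth, every forecaster then has $\mathsf{smECE}\ge\sigma$ on some sequence. Finally, $1/3<1/(2+\beta)<0.461$. ∎

The next two subsections prove Theorem 3. Throughout, $d=\lceil\log_2T\rceil$.

### 3.3 The forecaster

**Choosing signs.** We first pass to a version of the game in which errors grow like square roots. In each of $T$ rounds an opponent names any one of $N$ cells. All $-$ chips to its left and all $+$ chips to its right are removed. We then add one chip, of a sign we choose, to the named cell. The chips of one sign in one cell form a *stack*.

**Lemma 4.** *There is a deterministic rule for choosing signs such that, after every round,*
$$\sum_{\text{stacks}}\sqrt{\text{height}}\;\lesssim\;\log T\,\sqrt{T\,H(N)}.$$

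**Accounts.** Divide $[0,1]$ into $N$ equal closed cells, and give each a local coordinate $x\in[0,1]$. Let $v(x)\in\mathbb R^d$ list the orthonormal Legendre polynomials on $[0,1]$ of degree less than $d$. Then $|v(x)|^2\le\sum_{j<d}(2j+1)=d^2$. For a signed measure $\lambda$ on a cell, put
$$A(x)=\begin{pmatrix}x\,v(x)v(x)^\top&0\\0&(1-x)\,v(x)v(x)^\top\end{pmatrix},\qquad M=\int A\,d\lambda,\qquad m=\int d\lambda.$$
We call $\lambda$ an *account* if $M$ is positive definite. Its *mass* is $m$, and its *leverage* at $x$ is
$$L(x)=\operatorname{tr}\big(M^{-1}A(x)\big).$$
An account need not be a positive measure, but it behaves like one on polynomials.

**Lemma 5.** *Let $\lambda$ be an account.*

1. *If $\deg q<2d$, then $|\int q\,d\lambda|\le m\max_{[0,1]}|q|$.*
2. *We have $m\cdot\min_xL(x)\le2d$.*
3. *Let $|u|\le1$. If $u\ge0$ or $L(x)\le1/2$, then $\lambda+u\delta_x$ is an account. If $L(x)\le1/2$, then*
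$$\log\det(M+uA(x))\ge\log\det M+uL(x)-u^2L(x)^2.$$

We call an account *dry* if $\min L>1/2$. A dry account has mass less than $4d$.

**Bookkeeping.** Each cell holds two accounts, $\lambda^+$ and $\lambda^-$. Both start at $\mathrm{Leb}/T$, where $\mathrm{Leb}$ is the uniform probability measure on the cell. To *post* a residual $r$ at $x$ to the account of sign $z$ is to update
$$\lambda^z\leftarrow\lambda^z+zr\,\delta_x+\mathrm{Leb}/T.$$
The multiples of $\mathrm{Leb}$ are padding that keeps $M$ away from singularity.

One cell is *active*, initially the leftmost. Write $e^+$ for its left endpoint and $e^-$ for its right endpoint. Each grid point has a counter, initially $0$. To *charge* the endpoint $e^z$ is to add $r$ to its counter. If $z$ times the counter is then negative, the neighboring cell across $e^z$ becomes active.

**Algorithm 1 (one round).** Name the active cell in the chip game, and let $z$ be the sign chosen by Lemma 4. Let $h$ be the new height of the stack that received the chip, and set $\eta=1/(2\sqrt{h+1})$. Let $L^\pm$ be the leverages of the two accounts in the active cell. Apply the first rule whose condition holds, with $r$ denoting the residual of the round.

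1. **$\lambda^z$ is dry.** Forecast $e^z$. If $zr\ge0$, post to $\lambda^z$. Otherwise charge $e^z$.
2. **$\max L^z\ge\eta$.** Forecast a point where $L^z=\max(\eta,\min L^z)$. Post to $\lambda^z$.
3. **$\lambda^{-z}$ is not dry.** Forecast a minimizer of $L^{-z}$. If $zr\le0$, post to $\lambda^z$. Otherwise post to $\lambda^{-z}$.
4. **$\lambda^{-z}$ is dry.** Forecast $e^{-z}$. If $zr\le0$, post to $\lambda^z$. Otherwise charge $e^{-z}$.

The point in rule 2 exists by continuity. Ties are broken by taking the leftmost point.

**Lemma 6.** *Let $N\le T$. On every outcome sequence, Algorithm 1 is well defined and guarantees*
$$\Big|\int g\,d\rho\Big|\lesssim\log^3T\,\sqrt{T\,H(N)}+N\log^2T$$
*for every $g:[0,1]\to[-1,1]$ that, on each cell, is within $1/T$ of a polynomial of degree less than $2d$.*

*Proof of the upper bound in Theorem 3.* Take $N=\lceil1/\sigma\rceil\le2\sqrt T$. Each test function in (1) has the form $g(f)=\mathbb E\,\varphi(\pi(f+\sigma Z))$ with $|\varphi|\le 1$. Differentiating the Gaussian density gives
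$$|g^{(j)}|\le\sigma^{-j}\,\mathbb E|\mathrm{He}_j(Z)|\le\sigma^{-j}\sqrt{j!},$$
where $\mathrm{He}_j$ is the Hermite polynomial. On a cell, the Taylor polynomial of degree $2d-1$ at the midpoint therefore has error at most $(2N\sigma)^{-2d}\le1/T$. So Lemma 6 applies. Its second term is absorbed by the first, since $H\ge1$. ∎

### 3.4 A matching lower bound

Put $k=2d+2$. A *local rounding* assigns to each $f\in[0,1]$ a probability vector $w(f)$ on $\{0,\dots,N\}$, such that $w_i(f)=0$ unless $|f-i/N|<k/(2N)$. Its error vector is
$$X=\sum_t r_t\,w(f_t).$$

**Lemma 7.** *Let $T$ be large and $8k\le N\le\sqrt T$. For every local rounding, nature can force*
$$\|X\|_1\gtrsim\frac{\sqrt{T\,H(N)}}{\log^{3/2}T}.$$

The Gaussian kernel is not local, but it dominates a rounding that is.

**Lemma 8.** *If $N=\lfloor1/(2\sigma)\rfloor\ge1$, there is a local rounding for which $\|X\|_1\le2T\cdot\mathsf{smECE}_\sigma+1$ on every transcript.*

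For this $N$ we have $\lceil1/\sigma\rceil\le4N$, so $H(\lceil1/\sigma\rceil)\le16H(N)$ by Lemma 1. Lemmas 7 and 8 now give the lower bound in Theorem 3. ∎

## 4 Discussion: Design Choices

This section gives intuition and is not used in the proofs.

A quadratic potential keeps the error in a cell near $\sqrt h$, but lets nature choose its sign. Nature can then sweep from left to right and leave a positive error in every cell. We use the potential $m-\eta^{-1}\log\det M$ instead. Its derivative in the direction $\delta_x$ is $1-L(x)/\eta$, and its second derivative is at most $L(x)^2/\eta$. Wherever the first derivative vanishes, the second is at most $\eta$, however close the account is to the boundary of the cone. The sign constraint therefore costs only logarithmic factors.

It would not be enough to control the total residual of each cell. Nature could place a positive and a negative error side by side, and the kernel would see the pair at a constant fraction of its size. Keeping $O(\log T)$ moments inside the cone of positive measures rules this out.

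Finally, the forecaster never jumps to a distant cell to cancel an old error, because nature would see the jump and enlarge the error. Instead it uses the old error as an obstacle. In rule 3, either outcome reduces one of the two accounts.

## 5 General Kernels

The Gaussian kernel entered only through polynomial approximation and Lemma 8. The argument therefore also covers the fractional binning of Kakade and Foster (2008), which uses the tent functions $\tau_i(f)=\max(0,1-|Nf-i|)$.

**Corollary 9.** *For large $T$ and $T^{1/4}\le N\le T^{1/2}$, the minimax value of*
$$\frac1T\sum_{i=0}^N\Big|\sum_t\tau_i(f_t)(y_t-f_t)\Big|$$
*over deterministic forecasters is $\sqrt{H(N)/T}$, up to factors polylogarithmic in $T$.*

*Proof.* Every function $\sum_i\pm\tau_i$ is bounded by $1$ and linear on each cell, so Lemma 6 gives the upper bound. The vector $(\tau_i(f))_i$ is a local rounding, so Lemma 7 gives the lower bound. ∎

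## 6 Conclusion

Hidden randomness is not needed to beat the cube-root rate of calibration once the error is measured by the SmoothECE. The optimal deterministic exponent is exactly $1/(2+\beta)$, so any new bound on $\beta$ transfers to forecasting without loss.

We have not determined the numerical value of $\beta$. Our forecaster knows the horizon, and attaining the optimal exponent uses optimal Labeler strategies, which we do not claim are efficiently computable. We also leave open whether hidden randomness improves the SmoothECE exponent further.

## A Appendix

### A.1 Facts about the game (Proof of Lemma 1)

Pointer may stop at any time, so an optimal Labeler keeps at most $\mathrm{opt}(n,s)$ signs on the board throughout the game.

**Optional removals.** Labeler can follow any strategy on a private board. If Pointer names a cell that is occupied on the private board, Labeler copies that sign. Otherwise Labeler makes the move on the private board and copies the answer. The real signs are always a subset of the private ones, even if the private strategy declines some removals. Hence optional removals do not lower the value.

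**Changing the board size.** Pointer can ignore extra cells, so $H$ is non-decreasing. On $an$ cells, Labeler can use one private board for each block of $n$ cells. This gives $\mathrm{opt}(an,s)\le a\,\mathrm{opt}(n,s)$, and so $H(an)\le a^2H(n)$.

**Products.** We claim that
$$\mathrm{opt}(nn',ss')\ge\mathrm{opt}(n,s)\,\big\lceil\mathrm{opt}(n',s')/2\big\rceil.\tag{2}$$
Pointer divides the board into $n$ blocks of $n'$ cells and plays an optimal outer game on the blocks. For each outer move, Pointer simulates a fresh optimal inner game in the named block. If the inner strategy names a cell that is occupied on the real board, the sign there is taken as the answer and no real move is made. The inner signs are always a subset of the real ones.

The inner game ends with at least $\lceil\mathrm{opt}(n',s')/2\rceil$ equal signs, and their sign is taken as the outer answer. If an outer $+$ survives, then all later moves are in blocks to its right, so the real $+$ signs in its block survive too. The case of $-$ is symmetric. This proves (2).

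By (2), $H(n^j)\ge(H(n)/4)^j$. Together with monotonicity, this gives
$$\liminf_{N\to\infty}\frac{\log H(N)}{\log N}\ge\frac{\log(H(n)/4)}{\log n}\qquad\text{for every }n\ge2.$$
Taking the limit superior over $n$ shows that $\beta$ exists.

**Bounds on $\beta$.** Binary search gives $\mathrm{opt}(31,5)=5$: name the middle cell, then continue to its right after a $+$ and to its left after a $-$. By (2), $\mathrm{opt}(31^j,5^j)\ge3^j$. Hence $\beta\ge\log(9/5)/\log31>0.171$.

If $s\le n$, then $\mathrm{opt}(n,s)^2/s\le\mathrm{opt}(n,s)\le\mathrm{opt}(n,n)$. If $s>n$, Labeler can start a fresh private board every $n$ rounds, so $\mathrm{opt}(n,s)\le(2s/n)\,\mathrm{opt}(n,n)$. Since also $\mathrm{opt}(n,s)\le n$, we get $\mathrm{opt}(n,s)^2/s\le2\,\mathrm{opt}(n,n)$. Thus $H(n)\le2\,\mathrm{opt}(n,n)$, and the Fact gives $\beta\le1-\varepsilon_0$. ∎

### A.2 Proof of Lemma 4

For each $j=0,\dots,\lfloor\log_2T\rfloor$, keep a board with $N$ cells and an optimal Labeler for $s_j=\lceil4T/2^j\rceil$ rounds. The *advice* of board $j$ at cell $i$ is the sign in that cell, if there is one. Otherwise it is the sign Labeler would place if Pointer named $i$ now. Asking for advice does not change the board.

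Say that board $j$ *covers* a nonempty stack if the stack has height less than $2^{j+1}$ and the board shows the stack's sign in the stack's cell. A *visit* is a maximal run of rounds in which the same cell is named.

**The rule.** Let $h$ be the height of the taller stack in the named cell. Give the new chip the *level* $j=\lfloor\log_2(h+1)\rfloor$, and the sign advised by board $j$. The stack that receives it then has height at most $h+1<2^{j+1}$.

Boards change only between visits. Suppose the opponent leaves cell $i$. One of the two stacks at $i$ is about to be removed; call the other the *survivor*. If the survivor is nonempty and no board covers it, let $j$ be the level of its latest chip, and let Pointer name $i$ on board $j$. We do this before removing any chips.

**Every nonempty stack outside the current cell is covered.** A board move at $i$ erases only $-$ signs to the left of $i$ and $+$ signs to its right. The corresponding stacks are empty at that moment. So a board sign that matches a nonempty stack stays in place as long as the stack does.

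By induction, an uncovered survivor must have received its latest chip during the visit that is ending. Board $j$ has not changed since then, so its advice is still the survivor's sign. Cell $i$ is empty on that board, since otherwise the survivor would be covered. The move is therefore legal, and it covers the survivor.

**Counting moves.** Regard a stack as one object from its first chip until its removal. Consider a move on board $j$. When the survivor's latest chip was placed, some stack in the cell had height at least $2^j-1$, and heights do not decrease during a visit. So one of the two stacks now has height at least $\max(1,2^j-1)\ge2^{j-1}$. Assign the move to that stack.

No stack is assigned two moves of board $j$. Either it is removed immediately, or it is the survivor, and then its cell stays occupied on board $j$ for the rest of its life. Distinct stacks have disjoint chips, so board $j$ receives at most $2T/2^j<s_j$ moves. In particular, its advice is always defined.

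**Conclusion.** The current cell contributes at most $2\sqrt T$ to the sum. Each board sign covers at most one stack, so the stacks covered by board $j$ contribute at most
$$2^{(j+1)/2}\,\mathrm{opt}(N,s_j)\le\sqrt{2^{j+1}s_j\,H(N)}\le\sqrt{10\,T\,H(N)}.$$
Summing over $j$ proves the lemma. ∎

### A.3 Proof of Lemma 5

By the Markov–Lukács theorem (Szegő, Theorem 1.21.1), a polynomial $q$ of degree $2d-1$ that is nonnegative on $[0,1]$ has the form
$$q(x)=x\langle a,v(x)\rangle^2+(1-x)\langle b,v(x)\rangle^2,\qquad a,b\in\mathbb R^d.$$
Hence $\int q\,d\lambda=(a,b)^\top M(a,b)\ge0$. The same inequality holds for nonnegative $q$ of lower degree, by adding $\epsilon x^{2d-1}$ and letting $\epsilon\downarrow0$.

Applying this to $\max|q|\pm q$ gives part 1. The leverage is a polynomial of degree less than $2d$, and $\int L\,d\lambda=\operatorname{tr}(M^{-1}M)=2d$. Applying the inequality to $L-\min L$ gives part 2.

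For part 3, let $\theta_1,\dots,\theta_{2d}\ge0$ be the eigenvalues of $M^{-1/2}A(x)M^{-1/2}$. They sum to $L(x)$. Under either hypothesis every $1+u\theta_i$ is positive, so $M+uA(x)$ is positive definite. If $L(x)\le1/2$, then $\log(1+u\theta_i)\ge u\theta_i-u^2\theta_i^2$. Sum over $i$ and use $\sum_i\theta_i^2\le L(x)^2$. ∎

### A.4 Proof of Lemma 6

**The algorithm is well defined.** A posting adds $u\delta_x$ and padding to an account, where $|u|\le1$. In rule 1 we have $u\ge0$. In rule 2 the leverage at $x$ is at most $1/2$. In rules 3 and 4 we have $L^z<\eta\le1/2$ on the whole cell, and rule 3 posts to $\lambda^{-z}$ only where $L^{-z}\le1/2$. By Lemma 5, accounts remain accounts.

An endpoint $e^z$ is charged only when $zr<0$. By induction, the counters to the left of the active cell lie in $[0,1]$, and those to its right lie in $[-1,0]$. The forecast $0$ gives $r\ge0$ and the forecast $1$ gives $r\le0$. So these two points are never charged, and the active cell stays inside $[0,1]$.

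Pair each account with the stack of the same cell and sign. The active cell moves by at most one step per round. Crossing $e^z$ removes only the stack of sign $z$ in the cell just left, and $e^z$ is charged only when $\lambda^z$ is dry. Hence
$$\text{a nonempty stack is removed only when its account has mass less than }4d.\tag{3}$$

**The barrier is bounded.** Let $q=\langle a,v\rangle$ with $|a|=1$. Then $\int_0^1q^2=1$ and $q^2\le d^2$, so at least half of the integral comes from $x\ge1/(2d^2)$. Thus $\int_0^1xq^2\ge1/(4d^2)$, and the same holds with $1-x$ in place of $x$. The padding therefore ensures $M\succeq I/(4d^2T)$ at all times.

Also $\operatorname{tr}M=\int|v|^2d\lambda\le d^2m\le2d^2T$. Hence
$$\Gamma:=\log\det(2d^2T\,I)-\log\det M\in[0,\Lambda],\qquad \Lambda:=2d\log(8d^4T^2)\lesssim\log^2T.$$

**Mass is controlled by height.** Fix an account. Let $h$ be the height of its stack, and let $\eta=1/(2\sqrt{h+1})$. We claim that at all times
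$$m\le(8d+2\Lambda+1)\sqrt{h+1}+3.\tag{4}$$

The account and its stack change through three kinds of events: stack removals, new chips, and postings. Call a state *light* if $m\le4d/\eta=8d\sqrt{h+1}$. The initial state is light. By (3), so is the state after a removal. A new chip preserves lightness.

Light states satisfy (4), so suppose the present state is not light. Consider the last light state, and let $h_0$ be its height. No removal has occurred since, so $h_0\le h$. The next event was a posting. Just after it, the potential $\Psi=m+\Gamma/\eta$ satisfied
$$\Psi\le(8d+2\Lambda)\sqrt{h_0+1}+2.$$

Later chips change $\eta$, and they raise $\Psi$ by at most $2\Lambda(\sqrt{h+1}-\sqrt{h_0+1})$ in total.

Every later posting starts from a state that is not light. There $\min L\le2d/m<\eta/2$, so the account is not dry and the posting does not come from rule 1. Padding adds $1/T$ to $m$ and can only lower $\Gamma$. By Lemma 5, a posting of $u\delta_x$ changes the potential by
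$$\Delta\Psi\le u\Big(1-\frac{L(x)}\eta\Big)+\frac{u^2L(x)^2}\eta+\frac1T.$$
There are three cases.

- The account is $\lambda^z$ in rule 2. Then $L(x)=\eta$, so $\Delta\Psi\le\eta+1/T$.
- The account is $\lambda^z$ in rule 3 or 4. Then $u\le0$ and $L(x)<\eta$, so $\Delta\Psi\le\eta+1/T$.
- The account is $\lambda^{-z}$ in rule 3. Then $u<0$ and $L(x)<\eta/2$, so $\Delta\Psi\le-|u|/2+u^2\eta/4+1/T\le1/T$.

In the first two cases, the account's stack has just received a chip. These cases therefore occur at most once per height, and their terms $\eta$ sum to at most $\sum_{j=1}^h1/(2\sqrt{j+1})\le\sqrt{h+1}$. The terms $1/T$ sum to at most $1$. Since $m\le\Psi$, this proves (4).

Summing (4) over the $2N$ accounts and applying Lemma 4 gives
$$\sum_{\text{accounts}}m\lesssim\log^2T\,\Big(N+\log T\sqrt{T\,H(N)}\Big).\tag{5}$$

**From mass to error.** Every residual is either posted or charged. So, apart from padding, $\rho$ is the sum of $\lambda^+-\lambda^-$ over the cells, plus the counters viewed as point masses. The padding has total mass at most $(2N+T)/T\le3$, and the counters have total absolute value at most $N+1$.

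On a cell, let $q$ be the polynomial that approximates $g$, so that $|q|\le2$. By Lemma 5, each account in the cell satisfies
$$\Big|\int g\,d\lambda\Big|\le2m+\frac{\|\lambda\|_{\mathrm{TV}}}T.$$
The total variation norms of all accounts sum to at most $T+3$. Hence $|\int g\,d\rho|\le2\sum m+N+O(1)$, and (5) completes the proof. ∎

### A.5 Proof of Lemma 7

Let $n=\lfloor N/(8k)\rfloor\ge1$. Choose $n$ disjoint *blocks*, each consisting of $2k$ consecutive indices in $[N/3,2N/3]$. Let $s\le n^2$ attain the maximum in $H(n)$, and put
$$B=\sqrt{\frac{T}{11000\,sk}}.$$
Since $s\le T/(64k^2)$, we have $B\ge1$ for large $T$.

Nature simulates an optimal Pointer for $s$ rounds on a board whose cells are the blocks. Each move of Pointer starts an *epoch* of forecasting rounds, and the result of the epoch determines Labeler's answer. Below, $X$ is the running error vector, and $X_i^\pm=\max(\pm X_i,0)$.

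**An epoch at block $J$.** Let $a_i=2$ for indices to the left of the middle of $J$, and $a_i=-2$ for indices to its right. Define the convex function
$$\Phi(X)=\langle a,X\rangle+\sqrt{B^2+\|X_J\|_2^2}.$$
On seeing the forecast $f$, nature plays $y=1$ if $\langle\nabla\Phi(X),w(f)\rangle\ge0$, and $y=0$ otherwise.

Before each round, nature checks the following conditions in order. The epoch ends as soon as one holds.

- **(a)** $\|X_J\|_1\ge B$. The answer is a sign $z$ with $\sum_{i\in J}X_i^z\ge B/2$.
- **(b)** $\sum_{i<J}X_i^+$ has grown by at least $B$ during the epoch. The answer is $+$.
- **(c)** $\sum_{i>J}X_i^-$ has grown by at least $B$ during the epoch. The answer is $-$.

Here $i<J$ means that $i$ lies to the left of the whole block, and similarly for $i>J$.

**Every round increases $\Phi$.** The partial derivatives of $\Phi$ are at least $1$ to the left of the middle of $J$, and at most $-1$ to its right. The support of $w(f)$ lies within $k$ consecutive indices.

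Suppose the support contains an index $i<J$. Then it lies entirely to the left of the middle. So $y=1$ and $f\le3/4$, and convexity gives $\Delta\Phi\ge1/4$. The case $i>J$ is symmetric. In particular,
$$\text{during the epoch, }X_i\text{ is non-decreasing for }i<J\text{ and non-increasing for }i>J.\tag{6}$$

Otherwise the support lies inside $J$. Then $f\in[1/4,3/4]$, so $|r|\ge1/4$, and $\|w(f)\|_2^2\ge1/k$. The first-order change in $\Phi$ is nonnegative by the choice of $y$. Along the step, $\|X_J\|_2\le B+1\le2B$, so the Hessian of $\Phi$ in the coordinates of $J$ is at least
$$\frac{B^2}{(B^2+\|X_J\|_2^2)^{3/2}}\,I\succeq\frac{I}{12B}.$$
In all cases, then,
$$\Delta\Phi\ge\frac1{384\,kB}.\tag{7}$$

**The game finishes in time.** Consider an epoch with at least one round, finished or not. The norm $\|X_J\|_1$ starts below $B$ and stays at most $2B$. Each of the sums in (b) and (c) grows by at most $2B$. Let $R$ be the decrease of $\sum_{i<J}X_i^-+\sum_{i>J}X_i^+$ during the epoch. Then, over the epoch,
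$$\Delta\Phi\le2(4B+R)+6B+2B=16B+2R,\qquad \Delta\|X\|_1\le6B-R.$$

There are at most $s$ epochs, and $\|X\|_1$ starts at $0$ and is nonnegative. So the values $R$ sum to at most $6sB$, and the increments of the potentials sum to at most $28sB$. By (7), the epochs use at most $384\cdot28\,skB^2<T$ rounds. The simulated game therefore finishes, with at least $\mathrm{opt}(n,s)$ signs on the board.

**Surviving signs witness error.** If a $+$ at block $J$ survives, all later epochs are at blocks to the right of $J$. Let $n_a$ and $n_b$ count the surviving $+$ signs produced by (a) and by (b).

By (6), the coordinates of a surviving block of type (a) never decrease after its epoch. These blocks are disjoint, so at the end of the game $\sum_iX_i^+\ge n_aB/2$.

Next fix an index $i$, and consider the surviving signs of type (b) whose blocks lie to the right of $i$. By (6), $X_i$ is non-decreasing from the start of the earliest of their epochs. So the final value of $X_i^+$ is at least the sum of its increments over these epochs. Summing over $i$ gives $\sum_iX_i^+\ge n_bB$.

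Thus $n_a+n_b\le(3/B)\sum_iX_i^+$. The $-$ signs are symmetric, so
$$\|X\|_1\ge\frac B3\,\mathrm{opt}(n,s)\gtrsim\sqrt{\frac{T\,H(n)}k}\gtrsim\frac{\sqrt{T\,H(N)}}{k^{3/2}}.$$
The last step uses $N\le16kn$ and Lemma 1.

**The remaining rounds.** Let $\zeta$ be the sign vector of $X$ at the end of the game. From then on, nature plays $y=1$ exactly when $\langle\zeta,w(f)\rangle\ge0$. Then $\langle\zeta,X\rangle$ never decreases, so the bound still holds at time $T$. ∎

### A.6 Proof of Lemma 8

Let $\xi$ be a sum of $2d$ independent variables, each uniform on $[-\frac1{2N},\frac1{2N}]$. Put $w_0=0$ and
$$w_i(f)=\Pr\Big[\pi(f+\xi)\in\big[\tfrac{i-1}N,\tfrac iN\big]\Big],\qquad 1\le i\le N.$$
This is a local rounding, because $|\xi|<d/N$ almost surely and $\pi$ is $1$-Lipschitz.

Let $g(f)=\sum_i\operatorname{sign}(X_i)\,w_i(f)$, so that $\|X\|_1=\int g\,d\rho$. As a function on $\mathbb R$, $g$ is even and $2$-periodic. It is the convolution of a function bounded by $1$ with $2d$ uniform densities of width $1/N$. Differentiating one such convolution gives $N$ times a difference of two translates. Hence
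$$\|g^{(j)}\|_\infty\le(2N)^j\le\sigma^{-j}\qquad(0\le j\le2d),$$
where the last derivative is understood almost everywhere.

Let $G\psi(f)=\mathbb E\,\psi(f+\sigma Z)$. This operator commutes with differentiation, and Taylor's theorem gives $\|(I-G)\psi\|_\infty\le\frac{\sigma^2}2\|\psi''\|_\infty$. Therefore $\|(I-G)^jg\|_\infty\le2^{-j}$ for $j\le d$. Define
$$\varphi=\sum_{j=0}^{d-1}(I-G)^jg.$$
Then $|\varphi|\le2$ and $|g-G\varphi|=|(I-G)^dg|\le1/T$. The function $\varphi$ is even and $2$-periodic, so $\varphi=\varphi\circ\pi$. By (1), and since $\rho$ has total variation at most $T$,
$$\|X\|_1=\int g\,d\rho\le\int G\varphi\,d\rho+1\le2T\cdot\mathsf{smECE}_\sigma+1.$$
∎
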